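# Optimal Size and Depth of ReLU Networks for Radially Symmetric Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximating Lipschitz radial functions on $\mathbb R^d$ to relative accuracy $\varepsilon$ takes $\Theta(d\log(1/\varepsilon)+\varepsilon^{-1/2})$ ReLU weights. For $d\ge1/\varepsilon$, the least depth at which this size can be attained is $\Theta(\alpha(d)+\log(1/\varepsilon))$, where $\alpha$ is the inverse Ackermann function. More generally, we determine the optimal depth up to a constant factor for every sufficient budget of at least $\varepsilon^{-0.51}$ weights.

## 1 Introduction

Radial functions are a standard test of what depth contributes to a neural network. McCane and Szymanski (2017) proved that if $f$ is $L$-Lipschitz and supported on $[0,R]$, then $f(\|x\|)$ can be approximated within $L\sqrt\delta+\delta$ by a ReLU network with

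$$O\Big(d^2+d\log\tfrac R{\sqrt\delta}+\tfrac{RL}\delta\Big)\text{ weights}\quad\text{and}\quad O\Big(d\log d+\log d\,\log\tfrac R{\sqrt\delta}\Big)\text{ layers}.$$

Their theorem leaves two questions:

1. How small can the network be?
2. How deep must a network of a given size be?

This paper answers the first question completely, and the second up to a logarithmic factor that appears only in a narrow range. The table compares constructions with error $\varepsilon LR$ when $d\ge1/\varepsilon$, writing $\Lambda=\log(1/\varepsilon)$ and omitting constants.

| Construction | Weights | Layers |
|---|---|---|
| McCane and Szymanski (2017) | $d^2$ | $d\log d$ |
| Using the squaring networks of Yarotsky (2017) | $d\log d$ | $\log d$ |
| Using the reflections of Ben-Tal and Nemirovski (2001) | $d\Lambda$ | at least $\Lambda\log d$ |
| **Theorem 1** | $d\Lambda$ | $\Lambda+\alpha(d)$ |

Theorem 2 shows that the size in the last row is optimal, and that its depth is optimal for that size. In particular, even at fixed accuracy, no constant depth allows $O(d)$ weights.

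## 2 Related Work

Eldan and Shamir (2016) used radial functions to separate networks of depth two and three. Safran, Eldan and Shamir (2019) studied that separation for Lipschitz targets, and Mao, Shi and Zhou (2021) treated convolutional networks.

The upper bound on size alone can be assembled from earlier work. Ben-Tal and Nemirovski (2001) used a tree of planar reflections to approximate the second-order cone with $O(d\Lambda)$ linear constraints, and proved this optimal among polyhedral approximations. Their reflections can be read as ReLU folds. Yarotsky (2018) approximated univariate Lipschitz functions with $O(\varepsilon^{-1/2})$ weights, and Shen, Yang and Zhang (2022) gave the width–depth version that we use. Our size lower bounds adapt two familiar methods: counting linear regions against a strongly convex target (Safran and Shamir, 2017), and VC dimension (Yarotsky, 2017).

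Our main contribution is the dependence of depth on dimension, in both directions. Inverse Ackermann trade-offs are known for superconcentrators (Dolev et al., 1983; Pudlák, 1994) and for encoding good codes (Gál et al., 2013; Drucker and Li, 2023). We borrow two ideas from that literature: recursion over ranges of sparsity, and looking for a gap in the degrees of a graph. We also use the fact that expanders preserve the $\ell_1$ norm of sparse vectors (Berinde et al., 2008).

Two further ingredients are needed here, and to our knowledge both are new. One is a nonlinear network of linear size and constant depth that shortens a sparse vector while preserving its *Euclidean* norm. The other is a lower bound argument for a single real output, where the connectivity requirements used for superconcentrators and codes are unavailable.

Section 3 gives the construction and Section 4 the lower bounds. The longer proofs appear in full in the appendices.

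## 3 Theory

### 3.1 Context and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for $\log_2$, and $\sigma(s)=\max(0,s)$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Implied constants are absolute unless stated otherwise. Throughout,

$$d\ge2,\qquad 0<\varepsilon\le\tfrac1{32},\qquad \Lambda=\log(1/\varepsilon),\qquad W_0=d\Lambda+\varepsilon^{-1/2}.$$

A *profile* is an $L$-Lipschitz function $f:[0,\infty)\to\mathbb R$ that is constant on $[R,\infty)$. A network $g$ *$\varepsilon$-approximates* $f$ if

$$\sup_{x\in\mathbb R^d}|g(x)-f(\|x\|)|\le\varepsilon LR.$$

In proofs we rescale so that $L=R=1$.

A *network* is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, followed by $\sigma$ or the identity. Its *size* is the number of edges plus the number of non-input nodes, so it bounds both weights and neurons. Its *depth* is the length of a longest path. Our lower bounds hold for all such networks, with arbitrary real weights. Our constructions are *standard*: every hidden node is a ReLU, and edges join consecutive layers only.

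We use three routine facts.

- **Wiring.** Delaying a signal by one layer costs $O(1)$, since $s=\sigma(s)-\sigma(-s)$. Hence a constant-depth network can be made standard at a constant factor in size. Our modules exchange non-negative signals, each of which passes through a single ReLU, so their sizes add.
- **Simple functions.** Absolute values and binary minima have constant size. A continuous piecewise linear function of one variable with $k$ pieces has size $O(k)$ and constant depth.
- **Homogenisation.** Give a network $N$ an extra input $\mu\ge0$ and replace each bias $\beta$ by $\beta\mu$. The result computes $\mu N(v/\mu)$ for $\mu>0$, at a constant factor in size. We may take absolute values of the inputs and let $\mu$ be a multiple of $\|v\|_1$. Thus a bound $c_1\|v\|\le N(v)\le c_2\|v\|$ need only be achieved for non-negative vectors of one chosen $\ell_1$ norm.

Let $F^{(k)}$ denote the $k$-fold iterate of $F$. For integers $x\ge2$ and real $c\ge2$, define

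$$A_1(x)=2^x,\qquad A_{r+1}(x)=A_r^{(x)}(x),\qquad \alpha(d,c)=\min\{r\ge1:A_r(\lceil c\rceil)\ge d\},$$

and put $\alpha(d)=\alpha(d,2)$. The value $A_r(x)$ increases in both arguments, and the definition gives

$$A_r(A_r(x))\le A_{r+1}(x),\qquad A_r(x)\ge2^rx,\qquad A_r^{(x^2)}(x)\le A_{r+2}(x).\tag{1}$$

The first two inequalities imply, for integers $s\ge1$,

$$\alpha(d,c)\le\alpha(d,2^sc)+s.\tag{2}$$

### 3.2 Folding Networks

We begin with networks for short vectors. Part (a) of the first lemma is the sawtooth construction of Yarotsky (2017), with several teeth per layer as in Lu et al. (2021). Part (b) is a hyperbolic analogue of the folds of McCane and Szymanski.

**Lemma 1 (Squares and roots).** *For integers $b\ge2$, $t\ge1$ and real $\rho>1$, there are networks $q,h$ of size $O(bt)$ and depth $O(t)$ such that*

*(a) $0\le q(s)-s^2\le b^{-2t}$ on $[0,1]$;*

*(b) $\sqrt s\le h(s)\le\rho^{1/(2b^t)}\sqrt s$ on $[1,\rho]$.*

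**Lemma 2 (Accurate and rough norms).**

*(a) For integers $k\ge4$, $1\le n\le k$ and $b\ge2$, some network of size $O(nb\log k)$ and depth $O(1+\log k/\log b)$ maps every $v\in\mathbb R^n$ into $[\|v\|,e^{1/k}\|v\|]$.*

*(b) For integers $2\le\kappa\le k$, some network of size $O(k\log k/\log\kappa)$ and constant depth maps every $v\in\mathbb R^k$ into $[\|v\|/\kappa,\|v\|]$.*

Both lemmas are proved in Appendix A.

### 3.3 Deep Condensing Networks

**Theorem 1.** *For every profile $f$ and every $W\ge W_0$, there is a standard network of size $O(W)$ and depth $O(D^*(W))$ that $\varepsilon$-approximates $f$, where*

$$D^*(W)=\alpha\Big(d,\frac Wd\Big)+\frac{\Lambda}{\log\frac{2W}{d\Lambda}}+\frac1{\varepsilon W\log(2\varepsilon W^2)}.$$

The difficulty is that the coordinates of $x$ can lie at many scales, and we cannot afford a neuron for each coordinate at each scale. However, few coordinates can be much larger than the average. The next lemma, proved in Appendix B, packs these into a shorter vector, on which we can spend more per coordinate.

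**Lemma 3 (Condenser).** *There is a constant $C_0\ge3$ with the following property. Let $0<\eta\le1$, and let $K,n$ be integers with $\log K\ge C_0\eta^{-3}$ and $n\ge K^3$. Some network of size $O(n/\eta)$ and constant depth maps every $(n/K^3)$-sparse $y\in\mathbb R_+^n$ to a vector $z\in\mathbb R_+^{\lceil n/K\rceil}$ with*

$$\big|\|z\|^2-\|y\|^2\big|\le\eta\|y\|^2,\qquad\|z\|_1\le K\|y\|_1,\qquad\|z\|_\infty\le K\|y\|_\infty.$$

Each round of condensing moves us one level up the Ackermann hierarchy.

**Lemma 4 (Approximate $\|y\|^2$).** *Let $0<\eta\le1$, let $r,n\ge1$ and $\ell\ge2$ be integers, and put $\eta_r=(1+\eta)^r-1$. There is a network $Q\ge0$ of depth $O(r)$ and size $O((r+\eta^{-4})\ell n)$ such that*

$$\big|Q(y)-\|y\|^2\big|\le\eta_r\big(\|y\|^2+\|y\|_1\big)$$

*whenever $y\in[0,A_r(\ell)^6]^n$ and $\|y\|_1\le n$.*

*Proof.* Interpolate $s^2$ linearly at $0,\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$. For $B\ge1$, this gives a function $q_B$ with $O(\eta^{-1}\log(2B/\eta))$ pieces and

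$$0\le q_B(s)-s^2\le\eta(s^2+s)\qquad(0\le s\le B).\tag{3}$$

Summing over coordinates with $B=2^{6\ell}$ proves the case $r=1$.

Assume the lemma for $r$ and all $\ell,n$, with size at most $P_r\ell n$, where $P_r=C_1(r+\eta^{-4})$. To prove it for $r+1$, set

$$\ell_1=\max\{\ell,2^{\lceil C_0\eta^{-3}\rceil}\},\qquad\ell_{j+1}=A_r(\ell_j),\qquad a_0=0,\qquad a_j=\ell_j^6\quad(j\ge1).$$

Then $a_{\ell+1}\ge A_{r+1}(\ell)^6$. Cut $y$ coordinatewise into slices

$$y^j=\min\{\sigma(y-a_j),\,a_{j+1}-a_j\}\qquad(0\le j\le\ell).$$

Splitting $\int_0^{y_i}2s\,ds$ at the points $a_j$ gives

$$\|y\|^2=\sum_{j=0}^{\ell}E_j,\qquad E_j=\|y^j\|^2+2a_j\|y^j\|_1.$$

We compute the $\ell_1$ terms exactly. We estimate $\|y^0\|^2$ by (3), with error at most $\eta(E_0+\|y\|_1)$ and size $O(\eta^{-4}\ell n)$. Slices with $a_j\ge n$ vanish and are omitted.

For each remaining $j\ge1$, put $K=\ell_j^2$, so that $a_j=K^3<n$. Since $\|y\|_1\le n$, the slice $y^j$ is $(n/K^3)$-sparse. Lemma 3 maps it to a vector $z$ of length $m=\lceil n/K\rceil$ with

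$$\|z/K^2\|_1\le m,\qquad\|z/K^2\|_\infty\le a_{j+1}=A_r(\ell_j)^6.$$

Let $Q_j$ be the network for the parameters $(r,\ell_j,m)$. Then

$$\begin{aligned}\big|K^4Q_j(z/K^2)-\|y^j\|^2\big|&\le\eta_r\big(\|z\|^2+K^2\|z\|_1\big)+\eta\|y^j\|^2\\&\le\eta_{r+1}\|y^j\|^2+\eta_ra_j\|y^j\|_1\le\eta_{r+1}E_j.\end{aligned}$$

Adding the estimates gives the required accuracy.

The slices are processed in parallel, so the depth grows by a constant. Since $\ell_1\ge8$ and $\ell_{j+1}\ge2\ell_j$, the networks $Q_j$ have total size at most

$$\sum_jP_r\ell_j\frac{2n}{\ell_j^2}\le\frac{P_rn}2.$$

Everything else, including the delay of $O(\ell)$ scalars by $O(r)$ layers, has size $O((r+\eta^{-4})\ell n)$ with a constant independent of $C_1$. A large enough $C_1$ closes the induction. ∎

**Lemma 5 (Approximate $\|x\|$).** *For every $c\ge\Lambda$ there is a network $\nu$ of size $O(cd)$ and depth $O\big(\alpha(d,c)+\Lambda/\log(2c/\Lambda)\big)$ such that $|\nu(x)-\|x\||\le\frac\varepsilon2\|x\|$ on $\mathbb R^d$.*

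*Proof.* Put $r=\alpha(d,c)$, $b=\lceil2c/\Lambda\rceil$, $k_1=\lceil16/\varepsilon\rceil$ and $k_{j+1}=k_j^2$.

We first shorten the input in stages, starting from length $n_1=d$. Stage $j$ cuts the current vector into $n_{j+1}=\lceil n_j/k_j\rceil$ blocks of length at most $k_j$. It replaces each block by the estimate of Lemma 2(a) with parameters $k_j,b$. We stop after the first stage $J$ for which $n_{J+1}=1$ or $k_J\ge(r/\varepsilon)^4$.

These stages multiply the norm by a factor between $1$ and $e^{2/k_1}\le e^{\varepsilon/8}$. The first has size $O(db\Lambda)=O(cd)$. For $2\le j\le J$ we have $n_j\le2d/k_{j-1}$, so the others have total size $O(db\sum_j(\log k_j)/k_j)=O(db)$. Also $J=O(1+\log r)$ and $\sum_{j\le J}\log k_j=O(\Lambda+\log r)$, so the total depth is $O(r+\Lambda/\log b)$.

If one coordinate remains, we output it. Otherwise the remaining vector $y$ has length $2\le n\le2d(\varepsilon/r)^4$. By homogenisation, assume $\|y\|_1=n$. Then $\|y\|_1\le\|y\|^2$ and $\|y\|_\infty\le d\le A_r(\lceil c\rceil)$.

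Apply Lemma 4 with $\ell=\lceil c\rceil$ and $\eta=\varepsilon/(32r)$. This estimates $\|y\|^2$ with relative error at most $\varepsilon/8$, in depth $O(r)$ and size $O((r/\varepsilon)^4cn)=O(cd)$. The estimate lies in $[1,2n^2]$. Lemma 1(b) with $t=1$ takes its square root within a factor $e^{\varepsilon/8}$, in size $O(\varepsilon^{-1}\log n)=O(d)$. The output therefore lies between $(1-\varepsilon/8)\|x\|$ and $e^{5\varepsilon/16}\|x\|$. ∎

For the profile we use the following published result.

**Lemma 6 (Univariate case of Theorem 1.1 of Shen, Yang and Zhang, 2022).** *Let $f$ be 1-Lipschitz on $[0,1]$ and let $N,M$ be positive integers. Some standard network of width at most $81(N+2)$, with at most $11M+20$ hidden layers, approximates $f$ uniformly within $131/(N^2M^2\log_3(N+2))$.*

*Proof of Theorem 1.* Take $\nu$ from Lemma 5 with $c=W/d$. For every $x\in\mathbb R^d$,

$$|\min\{\nu(x),1\}-\min\{\|x\|,1\}|\le\varepsilon/2.$$

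Put $\lambda=\log(2\varepsilon W^2)\ge1$, $M=\lceil1/(\varepsilon W\lambda)\rceil$ and $N=\lceil C\sqrt{W/M}\rceil$, where $C\ge1$ is a constant. Since $M\le\lceil W\rceil$, the network $\varphi$ of Lemma 6 has size $O(N^2M)=O(W)$ and depth $O(M)$.

We have $W/M\ge\min\{W,\varepsilon W^2/2\}$, so $\log(N+2)=\Omega(\lambda)$. Hence $N^2M^2\log(N+2)=\Omega(C^2/\varepsilon)$, and $\varphi$ has error at most $\varepsilon/2$ when $C$ is large enough. Since $f(\|x\|)=f(\min\{\|x\|,1\})$, the network $\varphi(\min\{\nu(x),1\})$ has the required accuracy, size and depth. ∎

Two choices of $W$ are worth recording.

**Corollary 1.** *Every profile can be $\varepsilon$-approximated*

*(a) with size $O(W_0)$, and, if $d\ge1/\varepsilon$, simultaneously with depth $O(\alpha(d)+\Lambda)$;*

*(b) with size $O(d^2+1/\varepsilon)$ and constant depth.*

*Proof.* For (a), take $W=W_0$. For (b), take $W=d^2+1/\varepsilon\ge2d\varepsilon^{-1/2}\ge W_0$. Each term of $D^*(W)$ is then bounded. ∎

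To compare with McCane and Szymanski, let $R\ge2\sqrt\delta$ and take $\varepsilon=\min\{1/32,(L\sqrt\delta+\delta)/(2LR)\}$. Part (a) meets their error bound with size

$$O\Big(d\log\tfrac R{\sqrt\delta}+\sqrt{\min\big\{\tfrac R{\sqrt\delta},\tfrac{RL}\delta\big\}}\Big).$$

Part (b) meets both their error bound and their size bound with a constant number of layers.

## 4 Lower Bounds

**Theorem 2.**

*(a) Any network that $\varepsilon$-approximates the profile $f(s)=L\,\sigma(R-s)$ has $\Omega(d\Lambda)$ ReLU neurons. If its size is at most $W$, where $W\ge d\Lambda$, then its depth is*

$$\Omega\Big(\alpha\Big(d,\frac Wd\Big)+\frac\Lambda{\log\frac{2W}{d\Lambda}}\Big).$$

*(b) Suppose that every profile supported on $[0,R]$ is $\varepsilon$-approximated by some network of size at most $W$ and depth at most $D$. The graph may depend on the profile. Then*

$$W=\Omega(\varepsilon^{-1/2}),\qquad D=\Omega\Big(\frac1{\varepsilon W\log W}\Big).$$

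The *level* of a node is the length of the longest path ending at it. The *pattern* of a network at an input is the set of ReLU nodes with positive pre-activation. We use the usual layer-by-layer count in the following form.

**Lemma 7 (Counting patterns).** *A network with $m$ inputs, at most $N$ ReLU nodes and depth at most $D$ has at most $\theta^{-mD}e^{\theta N}$ patterns, for every $0<\theta\le1$. The inputs with a given pattern form a convex set on which every node is affine.*

*Proof.* Fix the pattern below level $k$. By induction it defines a convex set on which the pre-activations of the $N_k$ ReLU nodes of level $k$ are affine. Their signs cut this set into at most $\sum_{i\le m}\binom{N_k}i\le\theta^{-m}(1+\theta)^{N_k}$ convex parts. Multiply over the levels. ∎

The main step is the next lemma, proved in Appendix C. It shows that a small, shallow network takes the same value at two points of very different norms.

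**Lemma 8 (Depth needed for the norm).** *Let $c\ge2$ be an integer. If a network $g$ of size at most $cd$ and depth $D\ge1$ satisfies $|g(x)-\|x\||<1/4$ on the closed unit ball of $\mathbb R^d$, then $\alpha(d,c)\le3D+O(1)$.*

*Proof of Theorem 2.* (a) Replacing the output $g$ by $1-g$ adds one linear node. We obtain a network that is within $\varepsilon$ of $\|x\|$ on the unit ball. Let it have depth $D$ and $N$ ReLU nodes. Lemma 8 and (2) give $D=\Omega(\alpha(d,W/d))$.

Now fix $x_d=1/\sqrt2$ and put $m=d-1$. On the ball $\|y\|\le1/\sqrt2$ in $\mathbb R^m$, the target $\sqrt{1/2+\|y\|^2}$ has Hessian at least $\frac12I$. If two points $y,y'$ of this ball have the same pattern, the network is affine between them. Comparing the midpoint with the endpoints gives $\|y-y'\|^2/16\le2\varepsilon$.

By the isodiametric inequality, each pattern thus occupies at most the volume of a ball of radius $\sqrt{8\varepsilon}$. So there are at least $(16\varepsilon)^{-m/2}\ge2^{m\Lambda/10}$ patterns. Lemma 7 with $\theta=2^{-\Lambda/(20D)}$ yields

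$$N\ge\frac{\ln2}{20}\,(d-1)\,\Lambda\,2^{\Lambda/(20D)}.$$

This proves the bound on neurons. Since $N\le W$, it also gives the second term of the depth bound.

(b) Restrict the networks to one coordinate axis. Replace hidden identity nodes by pairs of ReLUs, and add a linear output if necessary. This leaves $2^{O(W\log W)}$ possible graphs.

For a fixed ReLU graph with $O(W)$ parameters and depth $O(D)$, skip connections allowed, the signs of the output form a class of VC dimension at most

$$V=O(\min\{W^2,\ WD\log W\})$$

(Goldberg and Jerrum, 1995; Bartlett et al., 2019).

Let $m=\lfloor1/(4\varepsilon)\rfloor$. Every assignment of values $\pm2\varepsilon$ to the points $4\varepsilon i$, $0\le i<m$, extends to a 1-Lipschitz profile supported on $[0,1]$. The networks therefore realise all $2^m$ sign vectors. By Sauer's lemma,

$$2^m\le2^{O(W\log W)}\sum_{i\le V}\binom mi\le2^{O(W\log W)}\,2^V(3/2)^m.$$

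Thus $m=O(V+W\log W)$, which gives both claims. ∎

**Corollary 2 (Optimality).**

*(a) The least size that suffices to $\varepsilon$-approximate every profile is $\Theta(W_0)$.*

*(b) Fix $\gamma>1/2$ and a sufficiently large constant $C$. For $W\ge\max\{W_0,\varepsilon^{-\gamma}\}$, the least depth that suffices with size $CW$ is $\Theta(D^*(W))$, with constants depending only on $\gamma$ and $C$.*

*(c) For $d\ge1/\varepsilon$ and such a constant $C$, the least depth that suffices with size $CW_0$ is $\Theta(\alpha(d)+\Lambda)$.*

*Proof.* Part (a) is immediate from the two theorems. For (b), the hypothesis gives $\log(2\varepsilon W^2)=\Theta(\log W)$, and (2) shows that multiplying $W$ by $C$ changes $D^*(W)$ by at most a constant factor. For (c), $W_0=\Theta(d\Lambda)$, so $D^*(W_0)=\Theta(\alpha(d,W_0/d)+\Lambda)$. By (2), $\alpha(d)\le\alpha(d,W_0/d)+O(\log\Lambda)$. ∎

## 5 Discussion

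The three terms of $D^*(W)$ have separate causes. The first comes from the range of scales among the coordinates, the second from the curvature of the sphere, and the third from the information needed to describe the profile.

One gap remains. When $W\le\varepsilon^{-1/2-o(1)}$, our depth bounds can differ by a factor of up to $O(\Lambda)$. This is the gap between the VC bounds $WD\log(W/D)$ and $WD\log W$ of Bartlett et al. (2019), and it is already present in one dimension. For neurons, as opposed to weights, we have proved optimality only when $d\Lambda=\Omega(\varepsilon^{-1/2})$.

The results concern expressive power. The condenser has large constants and its wiring comes from a probabilistic argument, while the network of Lemma 6 uses weights of high precision. We make no claim that training would find these networks.

# Appendices

## A Some Preliminaries

*Proof of Lemma 1.* (a) Let $\phi(s)=s(1-s)$, and let $I$ interpolate $\phi$ linearly at the points $j/b$. Let $T$ be the piecewise linear function with $T(j/b)=j\bmod2$. On $[j/b,(j+1)/b]$,

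$$\phi(s)-I(s)=\big(s-\tfrac jb\big)\big(\tfrac{j+1}b-s\big)=b^{-2}\phi(T(s)).$$

Hence $q(s)=s-\sum_{i=0}^{t-1}b^{-2i}I(T^{(i)}(s))$ satisfies $q(s)-s^2=b^{-2t}\phi(T^{(t)}(s))$. Each further term costs size $O(b)$ and constant depth.

(b) Consider positive pairs $(u,v)$ with $1\le u/v\le\rho$, and put $\theta=\rho^{1/b}$. On the sector $\theta^j\le u/v\le\theta^{j+1}$, $0\le j<b$, define

$$(u,v)\mapsto\begin{cases}(\theta^{-j/2}u,\ \theta^{j/2}v)&j\text{ even},\\(\theta^{(j+1)/2}v,\ \theta^{-(j+1)/2}u)&j\text{ odd}.\end{cases}$$

This map preserves $uv$ and sends the ratio into $[1,\theta]$. The formulas agree on common rays, so each component is a linear combination of $u$, $v$ and the units $\sigma(u-\theta^jv)$.

Start from $(s,1)$ and apply $t$ such folds, updating the bound on the ratio each time. The final product is $s$ and the final ratio lies in $[1,\rho^{1/b^t}]$. Output the first component. ∎

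*Proof of Lemma 2.* (a) By homogenisation, assume $v\ge0$ and $\|v\|_1=1$, so that $1/k\le\|v\|^2\le1$. Use Lemma 1 with $t=\lceil2\log k/\log b\rceil$ and $\rho=2k$. The sum $Q=\sum_iq(v_i)$ satisfies $\|v\|^2\le Q\le(1+k^{-2})\|v\|^2$, so $kQ\in[1,2k]$. The output $h(kQ)/\sqrt k$ is at least $\|v\|$, and exceeds it by a factor of at most

$$\exp\Big(\frac{1+\ln 2k}{2k^2}\Big)\le e^{1/k}.$$

(b) Assume $v\ge0$ and $\|v\|_1=k$, so that $k\le\|v\|^2\le k^2$. Let $q$ interpolate $s^2$ at $0,1,\kappa,\kappa^2,\dots$, up to the first power that is at least $k$. Then $s^2\le q(s)\le\kappa s^2+1$ on $[0,k]$. Thus $Q=\sum_iq(v_i)$ lies in $[\|v\|^2,(\kappa+1)\|v\|^2]\subset[1,2k^3]$.

Lemma 1(b), with $t=1$ and $b=O(\log k)$, computes $\sqrt Q$ within a factor $1.1$. Since $1.1\sqrt{\kappa+1}\le\kappa$, dividing by $\kappa$ gives the required output. ∎

## B Condensing Sparse Vectors

We first record a form of the standard existence result for lossless expanders. Write $y_B$ for the restriction of $y$ to an index set $B$.

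**Lemma 9 (Partitions).** *For positive integers $n,K$ and $\Delta\ge2$, there are $\Delta$ partitions of $\{1,\dots,n\}$, each into $\lceil n/K\rceil$ blocks of size at most $K$, with the following property. For every $n/(4\Delta K)^2$-sparse $y\in\mathbb R^n$ and $q\in\{1,2\}$,*

$$\sum_B\big(\|y_B\|_q^q-\|y_B\|_\infty^q\big)\le2\|y\|_q^q,\tag{4}$$

*where the sum runs over the blocks of all the partitions. If $\Delta=5$, the matrix $H$ of block sums satisfies, for the same vectors,*

$$\|y\|_1\le\|Hy\|_1\le5\|y\|_1.\tag{5}$$

*Proof.* Add dummy indices to reach a multiple of $K$, and choose independent uniform partitions into blocks of size $K$. Fix a set $S$ of size $1\le s\le n/(4\Delta K)^2$, and reveal the $\Delta s$ placements of its elements one at a time. Each lands in a block already met by $S$ with conditional probability at most $sK/n$.

The probability that some set of size $s$ has at least $2s$ such repeats is therefore at most

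$$\Big(\frac{en}s\Big)^s\binom{\Delta s}{2s}\Big(\frac{sK}n\Big)^{2s}\le\Big(\frac{e^3\Delta^2K^2s}{4n}\Big)^s<3^{-s}.$$

These bounds sum to less than $1$. So some choice satisfies $\sum_B\sigma(|S\cap B|-1)\le2|S|$ for every such $S$. Apply this to $S=\{i:|y_i|^q>\tau\}$ and integrate over $\tau>0$ to obtain (4).

For the lower bound in (5), sum the inequalities

$$\Big|\sum_{i\in B}y_i\Big|\ge\|y_B\|_1-2\big(\|y_B\|_1-\|y_B\|_\infty\big)$$

and use (4). The upper bound is the triangle inequality. ∎

By (4), any number between $\|y_B\|_\infty$ and $\|y_B\|$ is an adequate summary of a block. We will store such a number in a short sketch. Decoding a sketch in constant depth is expensive, so a second family of partitions lets many sketches share one decoder.

*Proof of Lemma 3.* Put

$$\kappa=\lfloor(\log K)^{1/3}\rfloor,\qquad k=\kappa^{12},\qquad\Delta=\lceil4/\eta\rceil.$$

By choosing $C_0$ large, we may assume that $\kappa\eta$ exceeds any given absolute constant. In particular $\Delta\le\kappa$, and $K\ge2^{\kappa^3}$ exceeds every polynomial in $\kappa$ that occurs below. Short blocks are padded with zeros.

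*Step 1: summarise the blocks.* Apply Lemma 9 to $n$ indices, with $\Delta$ partitions and block size $k$. It covers $y$ because $K^3\ge(4\Delta k)^2$. Call the resulting subvectors $v_1,\dots,v_{n'}$, where $\Delta n/k\le n'\le2\Delta n/k$.

Using Lemma 2(b), compute in size $O(k)$ per block

$$t_i\in[\|v_i\|/\kappa,\ \|v_i\|],\qquad w_i=\sigma(v_i-t_i).$$

The vector $w_i$ is $\kappa^2$-sparse, with entries at most $\kappa t_i$. For the analysis, define

$$e_i=t_i+\|w_i\|_\infty=\max\{t_i,\|v_i\|_\infty\}.$$

Then $t_i\le e_i\le\kappa t_i$ and $\|v_i\|_\infty\le e_i\le\|v_i\|$. By (4), the vector $e=(e_i)$ satisfies

$$(\Delta-2)\|y\|^2\le\|e\|^2\le\Delta\|y\|^2.\tag{6}$$

*Step 2: sketch the blocks.* Take $H$ from Lemma 9 for $k$ indices, five partitions and block size $\kappa^4$. It has $5\kappa^8$ rows and $5k$ nonzero entries. Inequality (5) holds for $2\kappa^2$-sparse vectors, because $k/(20\kappa^4)^2=\kappa^4/400\ge2\kappa^2$.

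Compute $u_i=Hw_i$. Every entry of $(t_i,u_i)$ lies in $[0,\kappa^3t_i]$.

*Step 3: build a decoder.* Let $\mathcal G$ be the set of $\kappa^2$-sparse vectors in $[0,\kappa]^k$ whose entries are multiples of $1/(5\kappa^3)$. Define

$$\Phi(u)=\frac1\kappa\sum_{j=1}^{\kappa^2}\min\Big\{1,\sum_{\substack{w'\in\mathcal G\\\|w'\|_\infty\ge j/\kappa}}\sigma\big(2-\kappa\|Hw'-u\|_1\big)\Big\}.$$

This is a network of constant depth and size $2^{O(\kappa^2\log\kappa)}\le K$, and $0\le\Phi\le\kappa$ everywhere.

Suppose $u=Hw$, where $w\in[0,\kappa]^k$ is $\kappa^2$-sparse. Rounding $w$ down gives $w'\in\mathcal G$ with $\|Hw'-u\|_1\le1/\kappa$. Since $j/\kappa$ is a grid value, the $j$th minimum equals $1$ whenever $j/\kappa\le\|w\|_\infty$. Conversely, by (5), any $w'$ that contributes to an inner sum has $\|w'-w\|_1<2/\kappa$. So the $j$th minimum vanishes whenever $j/\kappa\ge\|w\|_\infty+2/\kappa$. Hence $|\Phi(Hw)-\|w\|_\infty|\le2/\kappa$.

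Homogenisation gives a network $\Psi(t,u)=t+t\Phi(u/t)$, extended continuously to $t=0$. It satisfies

$$|\Psi(t_i,u_i)-e_i|\le2e_i/\kappa,\qquad0\le\Psi(t,u)\le2\kappa t\quad\text{for all }t\ge0\text{ and all }u.\tag{7}$$

*Step 4: share the decoders.* Apply Lemma 9 to the $n'$ blocks, with $\kappa^3$ partitions into *groups* of size at most $K$. The number of nonzero entries of $t=(t_i)$ is at most

$$\Delta n/K^3\le kn'/K^3\le n'/(4\kappa^3K)^2.$$

For a group $\Gamma$, put $\rho_\Gamma=(\|t_\Gamma\|^2-\|t_\Gamma\|_\infty^2)^{1/2}$. Then (4) gives

$$\sum_\Gamma\rho_\Gamma^2\le2\|t\|^2\le2\|e\|^2.\tag{8}$$

For each group, use Lemma 2(b) to compute $T_\Gamma\in[\|t_\Gamma\|/2,\|t_\Gamma\|]$. Then compute, with coordinatewise minima,

$$(\bar t_\Gamma,\bar u_\Gamma)=\sum_{i\in\Gamma}\min\big\{(t_i,u_i),\ \kappa^3\sigma(4t_i-T_\Gamma)\big\},\qquad\zeta_\Gamma=\Psi(\bar t_\Gamma,\bar u_\Gamma).$$

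The output is $z=\zeta/\sqrt{\Delta\kappa^3}$.

*Accuracy.* Only indices with $t_i>\|t_\Gamma\|/8$ contribute to the sum. Therefore $\bar t_\Gamma\le8\|t_\Gamma\|$, and (7) gives

$$\zeta_\Gamma\le16\kappa\|t_\Gamma\|.\tag{9}$$

Let $i^*$ index a largest entry of $t_\Gamma$. There are two cases.

- Suppose $\rho_\Gamma\le t_{i^*}/8$. For $i\ne i^*$ we have $4t_i\le t_{i^*}/2\le T_\Gamma$, while $4t_{i^*}-T_\Gamma\ge2t_{i^*}$. So $(\bar t_\Gamma,\bar u_\Gamma)=(t_{i^*},u_{i^*})$ exactly. By (7), $|\zeta_\Gamma^2-e_{i^*}^2|\le5e_{i^*}^2/\kappa$. Also $0\le\|e_\Gamma\|^2-e_{i^*}^2\le\kappa^2\rho_\Gamma^2$.
- Suppose $\rho_\Gamma>t_{i^*}/8$. Then $\|t_\Gamma\|^2\le65\rho_\Gamma^2$. By (9) and $e_i\le\kappa t_i$, both $\zeta_\Gamma^2$ and $\|e_\Gamma\|^2$ are $O(\kappa^2\rho_\Gamma^2)$.

In either case,

$$\big|\zeta_\Gamma^2-\|e_\Gamma\|^2\big|\le\frac5\kappa\|e_\Gamma\|^2+O(\kappa^2\rho_\Gamma^2).$$

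Sum over the groups, using $\sum_\Gamma\|e_\Gamma\|^2=\kappa^3\|e\|^2$ and (8). This gives $|\|\zeta\|^2-\kappa^3\|e\|^2|=O(\kappa^2\|e\|^2)$. With (6),

$$\big|\|z\|^2-\|y\|^2\big|\le\big(2/\Delta+O(1/\kappa)\big)\|y\|^2\le\eta\|y\|^2.$$

The other two bounds follow from (9):

$$\|z\|_1\le16\kappa^4\Delta\|y\|_1\le K\|y\|_1,\qquad\|z\|_\infty\le16\kappa\sqrt{Kk}\,\|y\|_\infty\le K\|y\|_\infty.$$

*Size and depth.* Steps 1 and 2 have size $O(n'k)=O(\Delta n)$. Since $n'\ge K$, the number of groups is at most $2\kappa^3n'/K\le n/K$, so $z$ can be padded to the stated length.

Each group costs $O(K\log K)=O(K\kappa^3)$ for $T_\Gamma$, $O(K\kappa^8)$ for the sum, and $O(K)$ for the decoder. The total over all groups is $O(n'\kappa^{11})=O(\Delta n)$. Every step has constant depth. ∎

## C The Depth Needed for the Norm

We first remove a few nodes so that many inputs stop interacting.

**Lemma 10 (Separating inputs).** *Consider a network with $d$ inputs, depth $D\ge1$ and size at most $cd$, where $c\ge2$. Let $p_0\ge4cD$ be an integer. There exist*

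- *an integer $p\ge p_0$ with $A_2(p)\le A_{3D+2}(p_0)$,*
- *a set $U$ of at most $d/A_2(p)$ non-input nodes, and*
- *a set $I$ of at least $d/(2p^3)$ inputs*

*with the following property. Let $V_i$ be the set of non-input nodes reachable from input $i$ after $U$ is deleted. Then the sets $V_i$, $i\in I$, are pairwise disjoint and have at most $p^2$ elements each.*

*Proof.* Start with the set $S$ of all inputs and with $U=\varnothing$. We process the levels $k=1,\dots,D$, shrinking $S$ and enlarging $U$. After level $k$, each node outside $U$ of level at most $k$ will be reachable, avoiding $U$, from at most $p_k$ inputs of $S$. This holds for $k=0$, and later changes cannot spoil it.

At level $k$, put $s=3(D-k)+2$, $a_0=p_{k-1}$ and $a_{j+1}=A_{s+1}(a_j)$. For a node $v$ of level $k$, let $X_v$ be the set of inputs in $S$ that reach it avoiding $U$. Each incoming edge contributes at most $a_0$ inputs, so

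$$\sum_v|X_v|\le a_0cd\le\frac{a_0^2d}{4D}.\tag{10}$$

Hence, for some $0\le j<a_0^2$, the sets with $a_j<|X_v|\le a_{j+1}$ have total size at most $d/(4D)$. Remove their elements from $S$, add the nodes with $|X_v|>a_{j+1}$ to $U$, and put $p_k=a_j$. The required property now holds at level $k$.

Write $B_k=A_{3(D-k)+2}(p_k)$. By (1),

$$B_k\le a_{j+1}\le A_{s+1}^{(a_0^2)}(a_0)\le A_{s+3}(a_0)=B_{k-1},$$

and

$$a_{j+1}\ge A_s(B_k)\ge2^{B_k}\ge B_k^2\ge a_0^2B_k.$$

By (10), level $k$ therefore adds at most $d/(4DB_k)\le d/(4DB_D)$ nodes to $U$. Put $p=p_D$. Then $A_2(p)=B_D\le B_0=A_{3D+2}(p_0)$, $|U|\le d/A_2(p)$ and $|S|\ge3d/4$.

Finally, $\sum_{i\in S}|V_i|\le pcd\le p^2d/4$. So at least $d/2$ inputs of $S$ have $|V_i|\le p^2$. Each of these sets meets at most $p^2(p-1)$ others, and a greedy choice gives $I$. ∎

*Proof of Lemma 8.* Put $p_0=2^CcD$, where $C\ge2$ is a large absolute integer. We will show that $d<A_{3D+2}(p_0)$. This suffices: with $s=3D+C$, (1) gives $p_0\le A_s(c)$, and hence $d<A_s(A_s(c))\le A_{s+1}(c)$.

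Suppose instead that $d\ge A_{3D+2}(p_0)$. Apply Lemma 10, add the output node to $U$, and set the inputs outside $I$ to zero. Write

$$F=A_2(p)\le d,\qquad h=|U|\le2d/F,\qquad n=|I|,$$

$$J=2^{p^2+1},\qquad M=256J,\qquad t_j=M^j\sqrt{8M/n}\quad(0\le j\le J).$$

The number $F$ exceeds a tower of $p$ twos, whereas $M^{2J+1}$ is only doubly exponential in $p^2$. Also $c,D\le p$ and $n\ge d/(2p^3)$. For large $C$ we therefore have

$$nM^{-2J-1}\ge16dF^{-1/4},\qquad hD\ln F+(J+1)cd/F\le dF^{-1/2}.\tag{11}$$

*Step 1: freeze $U$.* For $u\in\mathbb R^U$, the *frozen network* is obtained by making each node $v\in U$ emit the constant $u_v$. Because the sets $V_i$ are disjoint, a node of $V_i$ then depends only on $(x_i,u)$. Non-input nodes in none of the $V_i$ depend only on $u$.

Call $i\in I$ *good for $(u,j)$* if the nodes of $V_i$ have the same pattern at $x_i=t_{j-1}$ and at $x_i=t_j$. By Lemma 7, they are then affine in $x_i$ on $[t_{j-1},t_j]$.

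For fixed $u$ and $i$, there are at most $2^{p^2}=J/2$ patterns on $V_i$, each occupying an interval of values of $x_i$. So $i$ is good for at least half of the indices $j\in\{1,\dots,J\}$. By averaging, some $j$ has at least $n/2$ good inputs. Let $j(u)$ be the least such index, and let $G(u)$ be its set of good inputs.

*Step 2: count the possibilities.* Take $J+1$ copies of the frozen network. In copy $j$, for $0\le j\le J$, fix all the inputs in $I$ to $t_j$. Together the copies form a network with input $u\in\mathbb R^h$, at most $(J+1)cd$ ReLU nodes and depth at most $D$. Its pattern determines the pair $(j(u),G(u))$.

Lemma 7 with $\theta=1/F$, together with (11), shows that at most $\exp(dF^{-1/2})$ such pairs occur.

*Step 3: choose a point with many scales.* Independently for each $i\in I$, assign the label $j\in\{1,\dots,J\}$ with probability $M^{-2j}$, and otherwise assign no label. Set $x_i=2t_{j-1}$ if $i$ has label $j$, and $x_i=0$ if it has none. Then

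$$\mathbb E\|x\|^2=32J/M=1/8,$$

so $\|x\|\le1/2$ with probability at least $1/2$.

Fix one of the pairs $(j,G)$. The number of inputs in $G$ with label $j$ is binomial with mean at least $nM^{-2j}/2$. By the Chernoff bound and (11), it falls below $nM^{-2j}/4$ with probability at most

$$\exp(-nM^{-2j}/16)\le\exp(-dF^{-1/4}).$$

Since $d\ge F$ and $F$ is large, the sum of these probabilities over all pairs is less than $1/2$. We can therefore fix a labelling for which $\|x\|\le1/2$ and no pair fails.

Now let $u$ be the vector of values that the original network takes on $U$ at this point $x$. Put $j=j(u)$, and let $T$ be the set of inputs in $G(u)$ with label $j$. Then $|T|\ge nM^{-2j}/4$.

*Step 4: move the point without changing the output.* Consider the box of points $x'$ that agree with $x$ outside $T$ and have $x_i'\in[t_{j-1},t_j]$ for $i\in T$. On this box, the pre-activations of the $h$ nodes of $U$ in the frozen network are affine functions of $x'$.

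Let $P$ be the part of the box where these $h$ functions, and also $\sum_{i\in T}x_i'$, take the same values as at $x$. It is a polytope containing $x$. Induction over the levels shows that the original and frozen networks agree at every point of $P$. Since the output node belongs to $U$, the function $g$ is constant on $P$.

Let $x'$ be a vertex of $P$. As $P$ is cut from a box by $h+1$ equations, at most $h+1$ coordinates of $x'_T$ lie strictly between $t_{j-1}$ and $t_j$. Moreover,

$$\sum_{i\in T}(x_i'-t_{j-1})=|T|\,t_{j-1},$$

and each term is at most $Mt_{j-1}$. So at least $|T|/M$ of these coordinates exceed $t_{j-1}$.

By (11), $h+1\le3d/F\le nM^{-2j-1}/8$. The number of coordinates equal to $t_j$ is thus at least

$$|T|/M-(h+1)\ge nM^{-2j-1}/8=t_j^{-2}.$$

Consequently $\|x'\|\ge1$. The segment from $x$ to $x'$ lies in $P$ and contains a point $x''$ of norm $1$. We have $g(x'')=g(x)$ and $\|x''\|-\|x\|\ge1/2$. This contradicts the assumption that the error is less than $1/4$ on the unit ball. ∎
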